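# On the Price of Step Sizes that Ignore the Horizon and the Data Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On smooth non-convex problems, stochastic gradient descent (SGD) reduces the squared gradient norm at the optimal rate $K^{-1/2}$ when its step size is tuned to the horizon $K$ and to the level of noise and data heterogeneity. We determine what is lost when this information is missing. Our lower bounds cover every method whose steps are prescribed non-negative combinations of past stochastic gradients, including arbitrary schedules of step sizes, momenta and batch sizes. Our upper bounds are attained by plain SGD without data similarity assumptions. A non-increasing rate $\rho_K$ is attainable without knowing the horizon if and only if $\sum_K (K\rho_K)^{-2}<\infty$. This excludes both $K^{-1/2}$ and $\sqrt{\ln K/K}$. If instead the heterogeneity level is known only up to a factor $r$, the optimal loss is a factor $\Theta(\sqrt{\ln r})$. Warm-up attains it, whereas SGD with any non-increasing schedule loses $\Omega(\sqrt r)$. If the horizon is also known only up to a factor $N$, the optimal loss is $\sqrt{\min\{N,r\}}$ up to a logarithmic factor.

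## I. Introduction

Step size schedules are usually chosen before training starts. The best choice depends on two quantities that may then be unknown. One is the number of iterations $K$. The other is the size of the stochastic gradient error, which in federated learning includes the disagreement between workers.

With both quantities known, SGD attains the rate $\mathcal O(K^{-1/2})$ on smooth non-convex problems [2], and this rate is optimal [3], [4]. For the horizon-free schedule $1/\sqrt{k}$, the standard guarantee is $\mathcal O(\ln K/\sqrt K)$. The logarithm can be removed if the objective is bounded from above [5]. To our knowledge, it has remained open whether some schedule, with or without momentum, removes it in general, and what the best horizon-free rate is. The lower bounds in [3], [4] treat one horizon at a time and do not decide this.

Our starting point is the work of Beikmohammadi, Khirirat and Magnússon [1]. They bound each local gradient by the local loss, so that heterogeneity is charged to the objective value. Convergence then follows from a scalar recursion, with step sizes that involve no similarity parameter. They prove upper bounds for three schedules and do not study optimality. We show that this kind of recursion also describes the limits of a large class of methods, and we use it to determine what schedules can achieve.

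### A. Contributions

1. **A reduction to step sizes.** Each method in our class is associated with one step size sequence, which bounds its error from below at all horizons and noise levels simultaneously (Proposition 2). The bound holds on every sample path and uses bounded noise.
2. **The exact horizon-free rates.** We give a necessary and sufficient condition for a rate to be attainable. The same condition governs worst-case bounds in expectation and almost sure bounds on individual problems (Proposition 3).
3. **The price of unknown data similarity.** Ignoring either the horizon or the heterogeneity level costs the square root of a logarithm. Ignoring both costs a polynomial factor. For a known horizon, warm-up is polynomially better than every non-increasing SGD schedule (Proposition 4).

### B. Notations

A function is $L$-smooth if its gradient is $L$-Lipschitz, and $f^{\inf}=\inf f$. A *schedule* is a deterministic sequence $\gamma=(\gamma_k)_{k\ge0}$ of non-negative numbers. We write

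$$S_t=\sum_{k<t}\gamma_k,\qquad Q_t=\sum_{k<t}\gamma_k^2,\qquad u_+=\max\{u,0\}.$$

A positive number divided by zero is $+\infty$.

## II. Prior Works

### A. Analyses without Data Similarity

The recursion in [1] is of Robbins–Siegmund type [6]. Khaled and Richtárik [7] analyzed SGD through the same recursion and the same bound on gradients by function values. Theorem 1 and Proposition 1 below restate the arguments of [1], [7] in the form we need. Almost sure rates arbitrarily close to $K^{-1/2}$ follow from square-summable step sizes [8], [9]. The sufficiency part of Proposition 3 is thus a short consequence of known techniques, and the new part is its converse.

### B. Lower Bounds and Horizon-free Schedules

Drori and Shamir [4] prove an $\Omega(K^{-1/2})$ bound for SGD by letting noise lift the iterate onto a plateau in a fresh coordinate. We borrow this idea. Their plateau is reached in a single step, which need not happen under momentum. We therefore use a noise distribution that pushes many coordinates steadily uphill over a block of iterations. We combine it with a zero-chain in the style of Carmon et al. [10]. Hinder and Jiang [11] study the passage from finite-horizon to asymptotic lower bounds, a step that also occurs in Proposition 3.

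Obstructions to horizon-free optimality are known in convex optimization, for last iterates [12] and for deterministic acceleration [13]. Closest in form is the work of Li, Chen and Wang [14]. They characterize time-uniform confidence bounds for SGD on smooth convex objectives and also find a threshold just above $\sqrt{\ln K/K}$. Our obstruction concerns non-convex objectives. It applies to the best iterate, to bounds in expectation, and to methods with momentum.

### C. Unknown Problem Parameters

Carmon and Hinder [15] introduced the price of adaptivity in stochastic convex optimization, and we use an analogous ratio. For non-convex problems, searching over separate runs recovers tuned rates up to logarithmic factors under suitable noise assumptions [16], [17]. We study a single run. Yang et al. [18] analyze SGD with unknown smoothness, which we take as known. A benefit of warm-up is proved in [19] under a generalized smoothness condition. Our separation holds under ordinary smoothness.

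## III. Main Convergence Theorems

This section concerns sequences only. Let $V_k,W_k\ge0$ satisfy

$$V_{k+1}\le(1+b_1\gamma_k^2)V_k-b_2\gamma_kW_k+b_3\gamma_k^2,\qquad k\ge0, \tag{1}$$

where $b_1,b_3\ge0$ and $b_2>0$.

**Theorem 1 (Arbitrary step sizes; after [1], [7]).** *For every $t\ge1$,*

$$V_t+b_2\sum_{k<t}\gamma_kW_k\le e^{b_1Q_t}(V_0+b_3Q_t).$$

As long as $Q_t$ stays bounded, $\min_{k<K}W_k$ is therefore controlled by

$$B_K(s)=\min_{1\le t\le K}\frac{1+s^2Q_t}{S_t},\qquad s>0, \tag{2}$$

where $s^2$ plays the role of $b_3/V_0$. Since $S_t^2\le tQ_t$, we have $B_K(s)\ge2s/\sqrt K$. Equality holds for the fixed step size $1/(s\sqrt K)$. The next theorem limits how often one schedule can come close to this value.

**Theorem 2 (Two budget inequalities).** *For every schedule and every $s>0$,*

$$\sum_{K\ge1}\frac1{K^2B_K(s)^2}\le\frac6{s^2}, \tag{3}$$

$$\sum_{j\ge0}\left(\frac{2^js}{B_K(2^js)}\right)^2\le7K\quad\text{for every }K\ge1. \tag{4}$$

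Now let $K_0,N$ be positive integers and let $1\le r\le K_0$. The price of a schedule over a range of horizons and noise levels is

$$p(\gamma)=\sup\left\{\frac{\sqrt K}{s}B_K(s):\ K_0\le K\le NK_0,\ 1\le s\le r\right\}.$$

**Theorem 3 (Unknown horizon and unknown noise level).**

*(a) Every schedule satisfies*

$$p(\gamma)^2\ge\tfrac1{80}\min\{N,r\}\,\bigl(1+|\ln(N/r)|\bigr).$$

*(b) Every non-increasing schedule satisfies $p(\gamma)^2\ge r$.*

*(c) The following two schedules, extended by zeros, have $Q_\infty\le1$.*

- *Diminishing: $\gamma_k=[r(1+\ln N)(k+K_0)]^{-1/2}$ for $k<NK_0$. It has $p(\gamma)^2\le8r(1+\ln N)$.*
- *Warm-up: let $J=1+\lfloor\log_2r\rfloor$ and $m=\lfloor K_0/J\rfloor$. For $j=J-1,\dots,0$, in this order, take $m$ steps of size $2^{-j}/\sqrt{2m}$. It has $p(\gamma)^2\le150N(1+\ln r)$.*

The proofs are in Appendices B–D.

## IV. Applications in Stochastic and Federated Optimization

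We minimize $f=\frac1n\sum_{i=1}^nf_i$ over a Euclidean space of arbitrary dimension. For statements about one problem over infinite time, we also allow the space $\ell_2$. At iteration $k$, a worker $i$ is drawn uniformly and returns $g^k=G_i(x^k;\xi)$. Workers and seeds $\xi$ are drawn independently at each iteration.

**Assumption 1.** Each $f_i$ is $L$-smooth and bounded below, and $f(x^0)-f^{\inf}\le\Delta$.

**Assumption 2.** For all $i$ and $x$, $\mathbf E\,G_i(x;\xi)=\nabla f_i(x)$ and $\mathbf E\|G_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

No bound on $\nabla f_i-\nabla f$ is imposed. As in [1], heterogeneity enters through the number $\Delta^{\inf}=f^{\inf}-\frac1n\sum_if_i^{\inf}$, which is always finite. For $s\ge1$, let $\mathcal P(s)$ be the class of problems with

$$\sigma^2+2L\Delta^{\inf}\le s^2L\Delta .$$

By translating and rescaling, we take $x^0=0$ and $L=\Delta=1$. To return to general units, divide step sizes by $L$ and multiply squared gradients by $L\Delta$.

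We call a method $\mathsf M$ *monotone* if

$$x^{k+1}=x^k-\sum_{j\le k}c_{k,j}\,g^j \tag{5}$$

for deterministic coefficients $c_{k,j}\ge0$. No regularity or upper bound is required of the coefficients. The class contains:

- SGD with any schedule;
- heavy-ball and Nesterov methods with any non-negative step size and momentum sequences;
- schedule-free SGD [20] with a fixed interpolation parameter and no weight decay;
- all of these with any prescribed batch sizes, where a batch consists of repeated queries at one point.

In each case, $x^k$ is the point at which the $k$-th gradient is evaluated. The worst-case error is

$$\mathcal E_K(\mathsf M,s)=\sup_{\mathcal P(s)}\ \min_{0\le k<K}\mathbf E\|\nabla f(x^k)\|^2 .$$

### A. From Methods to Schedules

**Proposition 1 (SGD; after [1], [7]).** *On $\mathcal P(s)$, SGD with schedule $\gamma$ satisfies (1) with*

$$V_k=\mathbf E[f(x^k)-f^{\inf}],\quad W_k=\mathbf E\|\nabla f(x^k)\|^2,\quad b_1=b_2=1,\quad b_3=s^2/2 .$$

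*If $Q_K\le1$, its error is at most $e\,B_K(s)$.*

Our main technical result is a converse for all monotone methods. Put $c_0=10^{-10}$. We have not optimized this constant.

**Proposition 2 (Monotone methods).** *For every monotone method $\mathsf M$ there is a schedule $\gamma$, depending only on $\mathsf M$, with the following properties. Let $s\ge1$ and $\beta_K=\min\{1,B_K(s)\}$.*

*(a) For any $\alpha_K\ge0$ with $\sum_K\alpha_K\le1$, there is a one-worker problem in $\mathcal P(s)$, with noise of norm at most $s$, such that on every sample path*

$$\min_{k<K}\|\nabla f(x^k)\|^2\ge c_0\,\alpha_K\beta_K\quad\text{for all }K\ge1 .$$

*If only one $\alpha_K$ is non-zero, the problem can be taken finite-dimensional. In particular, $\mathcal E_K(\mathsf M,s)\ge c_0\beta_K$.*

*(b) Suppose that $\mathsf M$ is SGD. For each $K$ there is a finite-dimensional problem in $\mathcal P(s)$ with exact local gradients ($\sigma=0$) on which $\min_{k<K}\|\nabla f(x^k)\|^2\ge c_0\beta_K$ with probability at least $1/2$. If the step sizes of $\mathsf M$ are non-increasing, so is $\gamma$.*

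The construction realizes both terms of (2). Noise raises the objective by an amount of order $s^2Q_t$, and a monotone method cannot withdraw the steps responsible. The method must then lose this height by descending a long, shallow chain. Part (b) shows that, for SGD, heterogeneity alone produces all our lower bounds on $\mathcal E_K$, with half the constant.

### B. Unknown Horizon

**Proposition 3 (Horizon-free rates).** *Let $(\rho_K)_{K\ge1}$ be positive and non-increasing, and let $s\ge1$. The following are equivalent.*

1. $\sum_K(K\rho_K)^{-2}<\infty$.
2. *Some monotone method satisfies $\mathcal E_K(\mathsf M,s)=\mathcal O(\rho_K)$.*
3. *Some monotone method satisfies $\min_{k<K}\|\nabla f(x^k)\|^2=\mathcal O(\rho_K)$ almost surely on every problem in $\mathcal P(s)$ over $\ell_2$. The constant may depend on the problem and on the sample path.*

*If the series converges, SGD with $\gamma_k=c/((k+1)\rho_{2k+2})$ has both properties, for any $c>0$. If it diverges, then for every monotone method there is one problem with bounded noise on which every sample path satisfies*

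$$\limsup_{K\to\infty}\ \rho_K^{-1}\min_{k<K}\|\nabla f(x^k)\|^2=\infty .$$

For example, the rate $\sqrt{\ln K/K}\,\ln\ln K$ is attainable and the rate $\sqrt{\ln K\,\ln\ln K/K}$ is not. The boundedness assumption behind the $K^{-1/2}$ rate of [5] therefore cannot be dropped, even if the schedule is changed and momentum is added. Table I summarizes the comparison.

**Table I. Horizon-free results for smooth non-convex problems.**

| Ref. | Methods | Result | Condition |
|---|---|---|---|
| [2] | SGD | $\mathcal O(\ln K/\sqrt K)$ | bounded total variance |
| [5] | SGD | $\mathcal O(1/\sqrt K)$ | bounded total variance, $f$ bounded above |
| [1] | FedAvg and variants | $\mathcal O(K^{\nu-1})$, $\nu\in(1/2,1)$ | no data similarity needed |
| [3] | first-order methods | $\Omega(1/\sqrt K)$ | holds for a known horizon too |
| Proposition 3 | all monotone methods | $\mathcal O(\rho_K)$ iff $\sum_K(K\rho_K)^{-2}<\infty$ | no data similarity needed |

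The positive part transfers to any algorithm that satisfies (1). For instance, [1, Proposition 1] states that FedAvg with $T$ local steps of size $\gamma_k/T$, where $\gamma_k\le1/(\sqrt6L)$, satisfies (1) with

$$b_1=\sqrt6L^2T,\qquad b_2=\tfrac12,\qquad b_3=\sqrt6L^2T\Delta^{\inf}+L(1+3T/\sqrt6)\sigma^2 .$$

With $c$ small enough, FedAvg thus attains every rate allowed by Proposition 3.

### C. Unknown Data Similarity

Define the price of a method by

$$P(\mathsf M)=\sup\left\{\frac{\mathcal E_K(\mathsf M,s)}{s/\sqrt K}:\ K_0\le K\le NK_0,\ 1\le s\le r\right\}.$$

For $K\ge s^2$, Propositions 1 and 2 show that the denominator is, up to constants, the error of the best monotone method that knows $K$ and $s$.

**Proposition 4 (Price of agnostic step sizes).** *There are universal constants $c,C>0$ such that, whenever $K_0\ge r^3(1+\ln N)$,*

$$c\min\{N,r\}\bigl(1+|\ln(N/r)|\bigr)\ \le\ \inf_{\mathsf M}P(\mathsf M)^2\ \le\ C\min\{N,r\}\bigl(1+\ln\max\{N,r\}\bigr).$$

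*The infimum is over monotone methods, and SGD attains the upper bound. SGD with non-increasing step sizes always has $P(\mathsf M)^2\ge cr$.*

The two sides agree up to constants whenever $\max\{N,r\}\ge\min\{N,r\}^2$. In the remaining range they differ by at most a logarithmic factor, which we have not removed. Table II lists the sharp cases. The upper bound in its third row comes from the diminishing schedule of Theorem 3(c).

**Table II. Optimal price, up to universal constants.**

| Setting | Price |
|---|---|
| Horizon unknown ($r=1$) | $\sqrt{1+\ln N}$ |
| Similarity unknown ($N=1$) | $\sqrt{1+\ln r}$ |
| Similarity unknown ($N=1$), SGD with non-increasing steps | $\sqrt r$ |
| Both unknown, $N\ge r^2$ | $\sqrt{r(1+\ln N)}$ |
| Both unknown, $r\ge N^2$ | $\sqrt{N(1+\ln r)}$ |

Fixed, diminishing and step-decay schedules are all non-increasing. When they are chosen without regard to data similarity, they lose a polynomial factor that warm-up avoids. The best stage of the warm-up schedule depends on $s$, but a good output can be selected without knowing $s$, using at most $K_0$ further gradients (Appendix H).

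## V. Conclusions

We characterized the horizon-free rates of monotone stochastic gradient methods on smooth non-convex problems, without assuming data similarity. We also showed that a prescribed schedule can ignore the horizon or the heterogeneity level cheaply, but cannot ignore both cheaply. Momentum and batch size schedules do not change these conclusions.

The lower bounds use high-dimensional problems and concern the query points of methods of the form (5). They do not cover random or data-dependent coefficients, as in AdaGrad or Adam, or methods that withdraw earlier steps. Some restriction of this kind is necessary: restarting SGD from $x^0$ with doubling horizons gives $\mathcal O(s/\sqrt K)$ for all $K$.

## Appendix A. Useful Inequalities

Hardy's inequality [21] states that, for every schedule and every $t$,

$$\sum_{K=1}^{t}(S_K/K)^2\le4Q_t. \tag{6}$$

If $F$ is $1$-smooth and bounded below, the descent lemma applied at $x-\nabla F(x)$ gives

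$$\|\nabla F(x)\|^2\le2\,(F(x)-F^{\inf}). \tag{7}$$

Inequality (7) replaces data similarity in [1]. Here it also keeps our hard instances smooth at every height.

**Lemma 1.** *If $A\ge1$ and $Z\ge0$ are $1$-smooth, then $\Phi=(A-Z)_+^2/A$ is $19$-smooth and $0\le\Phi\le A$. With $u=\min\{1,Z/A\}$,*

$$\nabla\Phi=(1-u^2)\nabla A-2(1-u)\nabla Z. \tag{8}$$

*Proof.* The range of $\Phi$ and formula (8) are immediate. Along a unit-speed line, all terms of (8) are locally Lipschitz. Hence, almost everywhere,

$$\left\|\tfrac{d}{dt}\nabla\Phi\right\|\le3+2|\dot u|\,\|\nabla Z-u\nabla A\|.$$

On $\{Z\ge A\}$ we have $\dot u=0$ almost everywhere. On $\{Z<A\}$ we have $|\dot u|\le\|\nabla Z-u\nabla A\|/A$, and (7) gives

$$\|\nabla Z-u\nabla A\|^2\le(\sqrt{2Z}+\sqrt{2A})^2\le8A.$$

The derivative therefore has norm at most $3+16=19$. ∎

## Appendix B. Proof of Theorem 1

Let $\Pi_k=\prod_{j<k}(1+b_1\gamma_j^2)$. Dividing (1) by $\Pi_{k+1}\ge1$ and summing gives

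$$\frac{V_t}{\Pi_t}+b_2\sum_{k<t}\frac{\gamma_kW_k}{\Pi_{k+1}}\le V_0+b_3Q_t .$$

The claim follows from $\Pi_{k+1}\le\Pi_t\le e^{b_1Q_t}$. ∎

## Appendix C. Proof of Theorem 2

By the Cauchy–Schwarz inequality and $\sum_{k<t}(k+1)^{-1/2}\le2\sqrt t$,

$$S_t^2\le2\sqrt t\sum_{k<t}\sqrt{k+1}\,\gamma_k^2 .$$

Since $Q_t\ge Q_{k+1}$ for $k<t$,

$$\frac1{B_K(s)^2}\le2\sqrt K\sum_{k<K}\frac{\sqrt{k+1}\,\gamma_k^2}{(1+s^2Q_{k+1})^2}.$$

Divide by $K^2$, sum over $K$, and use $\sum_{K\ge k+1}K^{-3/2}\le3(k+1)^{-1/2}$. The left side of (3) is then at most

$$6\sum_{k\ge0}\frac{Q_{k+1}-Q_k}{(1+s^2Q_{k+1})^2}\le6\int_0^\infty\frac{dq}{(1+s^2q)^2}=\frac6{s^2}.$$

For (4), note that $\gamma_k^2/\sqrt{Q_{k+1}}\le2(\sqrt{Q_{k+1}}-\sqrt{Q_k})$ whenever $\gamma_k>0$. The Cauchy–Schwarz inequality now gives

$$S_t^2\le2\sqrt{Q_t}\sum_{k<t}\sqrt{Q_{k+1}} .$$

Put $u_k=s\sqrt{Q_{k+1}}$. For $t\le K$,

$$\frac{s^2S_t^2}{(1+s^2Q_t)^2}\le2\sum_{k<t}\frac{u_k}{(1+s^2Q_t)^{3/2}}\le2\sum_{k<K}\min\{u_k,u_k^{-2}\}.$$

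Replacing $s$ by $2^js$ replaces $u_k$ by $2^ju_k$. For every $u\ge0$,

$$\sum_{j\ge0}\min\{2^ju,(2^ju)^{-2}\}\le2+\tfrac43 .$$

The left side of (4) is thus at most $20K/3$. ∎

## Appendix D. Proof of Theorem 3

Write $p=p(\gamma)$. In parts (a) and (b) we may assume $p<\infty$, and we know $p\ge2$. Say that $t\le K$ *serves* the pair $(K,s)$ if

$$\frac{1+s^2Q_t}{S_t}\le\frac{ps}{\sqrt K}. \tag{9}$$

Every pair in the range is served by some $t$. From (9) and $S_t^2\le tQ_t$, such a $t$ satisfies

$$t\ge\frac{4K}{p^2},\qquad\frac1{p^2s^2}\le Q_t\le\frac{p^2}{s^2},\qquad S_K\ge S_t\ge\frac{\sqrt K}{ps}. \tag{10}$$

**Part (a).** *Step 1: if $N\ge4p^2$, then $p^2\ge\frac r{40}\ln(N/p^2)$.*

Let $M=\lfloor\sqrt N/p\rfloor\ge2$ and $q=Q_{MK_0}$. Taking $s=1$ in (10) gives $S_K\ge\sqrt K/p$ for $K_0\le K\le MK_0$. By (6),

$$q\ge\frac{\ln M}{4p^2}. \tag{11}$$

Let $K_1=\lfloor NK_0/M\rfloor$. Then $K_1\ge NK_0/(2M)$ and $[K_1,MK_1]\subset[K_0,NK_0]$. For $K\in[K_1,MK_1]$, let $t$ serve $(K,r)$. By (10),

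$$t\ge\frac{2NK_0}{Mp^2}\ge MK_0,$$

so $Q_t\ge q$. Together with (9), this gives

$$B_K(q^{-1/2})\le\frac{2Q_t}{qS_t}\le\frac{2p}{qr\sqrt K}.$$

Apply (3) with $s=q^{-1/2}$ and keep only these horizons. We obtain $q^2r^2\ln M/(4p^2)\le6q$. With (11), it follows that $r^2(\ln M)^2\le96p^4$. Finally, $M^2\ge M+1\ge\sqrt N/p$, so $\ln M\ge\frac14\ln(N/p^2)$. This proves Step 1.

*Step 2: if $r\ge4p^2$, then $p^2\ge\frac N{40}\ln(r/p^2)$.*

Applying (10) to $(K_0,1)$ gives $Q_{K_0}\ge p^{-2}$. If $2p^2\le s\le r$ and $t$ serves $(NK_0,s)$, then $Q_t\le p^2/s^2<p^{-2}$. Hence $t<K_0$, and

$$B_{K_0}(s)\le\frac{ps}{\sqrt{NK_0}} .$$

The number of $j\ge0$ with $2^j\cdot2p^2\le r$ is $\lfloor\log_2(r/p^2)\rfloor\ge\frac12\ln(r/p^2)$. Inequality (4) with $s=2p^2$ therefore gives

$$\frac{NK_0}{2p^2}\ln(r/p^2)\le7K_0,$$

which proves Step 2.

*Step 3: conclusion.* Let $x=\max\{N,r\}/\min\{N,r\}$ and $y=p^2/\min\{N,r\}$. If $y\ge\sqrt x/4$, then $y\ge(1+\ln x)/8$. Otherwise,

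$$\max\{N,r\}/p^2=x/y>4\sqrt x\ge4 .$$

Step 1 or Step 2 then gives $y\ge\frac1{40}\ln(4\sqrt x)\ge(1+\ln x)/80$.

**Part (b).** Let $K=K_0$ and let $t$ serve $(K,r)$. We use, in order, the bound (10) for $(K,1)$, the fact that $\gamma$ is non-increasing, the Cauchy–Schwarz inequality, and (9):

$$\frac1{p\sqrt K}\le\frac{S_K}K\le\frac{S_t}t\le\frac{Q_t}{S_t}\le\frac p{r\sqrt K}.$$

Hence $p^2\ge r$.

**Part (c).** For the diminishing schedule, grouping terms in runs of length $K_0$ gives $\sum_{k<NK_0}(k+K_0)^{-1}\le1+\ln N$. So $Q_\infty\le1/r$. For $K_0\le K\le NK_0$ we have

$$S_K\ge\sqrt{\frac{K}{2r(1+\ln N)}} .$$

The bound follows from $1+s^2/r\le2s$.

For the warm-up schedule, $J\le r\le K_0$, so $m\ge K_0/(2J)$. At the end of stage $j$,

$$Q_t\le\tfrac12\sum_{i\ge j}4^{-i}\le4^{-j},\qquad S_t\ge2^{-j}\sqrt{m/2}.$$

Given $s\in[1,r]$, choose $j$ with $2^j\le s<2^{j+1}$. For all $K\ge K_0$,

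$$B_K(s)\le5\cdot2^j\sqrt{2/m}\le10s\sqrt{J/K_0}. \tag{12}$$

Thus $p^2\le100NJ\le150N(1+\ln r)$. ∎

## Appendix E. Proof of Proposition 1

Assumption 2 and (7), applied to each $f_i$, give

$$\mathbf E[\|g^k\|^2\mid x^k]\le\sigma^2+\frac2n\sum_i(f_i(x^k)-f_i^{\inf})\le2(f(x^k)-f^{\inf})+s^2. \tag{13}$$

The descent lemma gives $V_{k+1}\le V_k-\gamma_kW_k+\frac12\gamma_k^2\,\mathbf E\|g^k\|^2$. Inserting (13) yields (1). Since $V_0\le1$, the error bound follows by applying Theorem 1 for each $t\le K$. ∎

## Appendix F. Proof of Proposition 2

### 1) The associated schedule

By (5), $x^k=-\sum_{j<k}w_{k,j}g^j$, where $w_{k,j}=\sum_{i=j}^{k-1}c_{i,j}$. These weights are non-negative and non-decreasing in $k$. Set $t_0=0$ and

$$t_\ell=\min\Bigl\{k>t_{\ell-1}:\ \sum_{j=t_{\ell-1}}^{k-1}w_{k,j}\ge1\Bigr\},$$

with $\min\emptyset=\infty$. *Block $\ell$* consists of the iterations $t_{\ell-1}\le j<t_\ell$, and its length is $m_\ell=t_\ell-t_{\ell-1}$. Define $\gamma_j=1/m_\ell$ on block $\ell$, which means $\gamma_j=0$ on an infinite block.

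For finite $t_\ell$ we have $S_{t_\ell}=\ell$ and $Q_{t_\ell}=\sum_{i\le\ell}1/m_i$. Put

$$H_\ell=1+s^2Q_{t_\ell},$$

and let $\ell(k)$ be the index with $t_{\ell(k)}\le k<t_{\ell(k)+1}$. From (2) and $\beta_K\le1$,

$$\beta_K(\ell+1)\le2H_\ell\quad\text{whenever }t_\ell\le K. \tag{14}$$

For SGD with non-increasing steps, the lengths $m_\ell$ are non-decreasing. Hence $\gamma$ is non-increasing, as claimed in (b).

### 2) The objective

Define the smooth step

$$\theta(u)=\begin{cases}0,&u\le0,\\u^2/2,&0\le u\le1,\\1-(2-u)^2/2,&1\le u\le2,\\1,&u\ge2.\end{cases}$$

It is $1$-smooth and satisfies $0\le\theta'\le1$. Let $\psi(u)=\theta(u/3+1/2)$. Then $\psi$ is $\frac19$-smooth, $0\le\psi\le1$, $0\le\psi'\le\frac13$, and $\psi'\ge\frac16$ on $[0,3]$.

The variable is $x=(v,y,z)$, where $v\in\mathbb R$. For each $K$ with $\alpha_K>0$, the vector $z$ contains a separate group of $d_K=\ell(K-1)+1$ coordinates $z_{K,i}$. Set

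$$\epsilon_K^2=\frac{\alpha_K\beta_K}{25600},\qquad u_i=\frac{z_{K,i}}{2\epsilon_K},\qquad Z_K=\epsilon_K^2\sum_{i=1}^{d_K}\theta(u_{i-1}-1)\,\psi(u_i),$$

with the convention $u_0=3$. The generalized Hessian of $Z_K$ is tridiagonal, with absolute row sums at most $\frac14(1+\frac19+\frac23)<1$. Thus $Z_K$ is $1$-smooth. Also,

$$0\le\frac{\partial Z_K}{\partial z_{K,i}}=\frac{\epsilon_K}2\Bigl[\theta(u_{i-1}-1)\psi'(u_i)+\theta'(u_i-1)\psi(u_{i+1})\Bigr]\le\frac{2\epsilon_K}3, \tag{15}$$

where the second term is absent for $i=d_K$.

Let $Z=\sum_KZ_K$. Smoothness and (7) give $Z_K\le2\epsilon_K^2+\sum_iz_{K,i}^2$ and $\|\nabla Z_K\|^2\le2Z_K$. Since the groups are disjoint, $Z$ is finite and $1$-smooth, also on $\ell_2$.

We will choose a $1$-smooth function $A(y)\ge1$ with $A(0)=1$, and put

$$f(x)=\frac1{20}\left[\frac{(A(y)-Z(z))_+^2}{A(y)}+\frac\pi2-\arctan v\right]. \tag{16}$$

By Lemma 1, $f$ is $\frac{19}{20}$-smooth. It is non-negative and $f(0)\le1$. The stochastic gradients will be exact in $v$ and $z$. We will arrange that the iterates gain height according to

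$$A(y^k)\ge H_{\ell(k)}/6400. \tag{17}$$

### 3) Gaining height keeps the gradient large

**Lemma 2.** *If (17) holds at iteration $k$, then $\|\nabla f(x^k)\|^2\ge c_0\alpha_K\beta_K$ for every $K>k$.*

*Proof.* Consider any group $K$. By (8) and (15), the partial derivatives of $f$ in this group lie in $[-\epsilon_K/15,0]$. All its coordinates therefore stay non-negative. We claim that at every iteration $k$, for the indices that exist,

$$u_{\ell(k)+1}\le1,\qquad u_i=0\ \text{ for }i>\ell(k)+1. \tag{18}$$

Suppose that (18) holds at all iterations $j<k$. By (15), the $i$-th entry of $g^j$ in this group vanishes if $i\ge\ell(j)+2$, that is, if $j<t_{i-1}$. Hence

$$0\le z^k_{K,i}\le\frac{\epsilon_K}{15}\sum_{t_{i-1}\le j<k}w_{k,j}.$$

The sum is empty for $i>\ell(k)+1$. For $i=\ell(k)+1$ it is less than $1$, because $k<t_i$. This proves (18) by induction.

Let $\ell'=\min\{\ell(k),\ell(K-1)\}$. By (18), at most $\ell'+1$ terms of $Z_K(z^k)$ are non-zero. Using (14) and (17),

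$$Z_K(z^k)\le\frac{\alpha_K\beta_K(\ell'+1)}{25600}\le\frac{\alpha_KH_{\ell(k)}}{12800}\le\frac{\alpha_K}2A(y^k).$$

Summing over all groups gives $Z(z^k)\le A(y^k)/2$.

Now let $K>k$ with $\alpha_K>0$. Then $\ell(k)+1\le d_K$. By (18), there is a first index $i\ge1$ in group $K$ with $u_i<3$. For this index, $\theta(u_{i-1}-1)=1$ and $\psi'(u_i)\ge1/6$, so the derivative in (15) is at least $\epsilon_K/12$. Since $Z\le A/2$, formula (8) gives

$$\|\nabla f(x^k)\|^2\ge(\epsilon_K/240)^2\ge c_0\alpha_K\beta_K .\qquad∎$$

It remains to choose $A$ and the workers so that (17) holds.

### 4) Proof of part (a)

For each finite block $\ell$, introduce $2m_\ell$ coordinates $y_{\ell,i}$, with unit vectors $e_{\ell,i}$. Set

$$a_\ell=\frac s{8m_\ell},\qquad A(y)=1+\sum_\ell\sum_{i=1}^{2m_\ell}a_\ell^2\,\theta(y_{\ell,i}/a_\ell).$$

This function is separable and $1$-smooth, and $A(y)\le1+\|y\|^2/2$. By (8), $0\le\partial f/\partial y_{\ell,i}\le a_\ell$. This derivative vanishes when $y_{\ell,i}\le0$ or $y_{\ell,i}\ge2a_\ell$.

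During a finite block $\ell$, the oracle draws $I$ uniformly from $\{1,\dots,2m_\ell\}$ and returns

$$\nabla f(x)+s\Bigl(e_{\ell,I}-\frac1{2m_\ell}\sum_{i=1}^{2m_\ell}e_{\ell,i}\Bigr). \tag{19}$$

At other times it returns $\nabla f(x)$. The noise has mean zero and norm at most $s$.

This rule can be written as a function of $x$ and a seed alone, as our model requires. Indeed,

$$v^k=\sum_{j<k}\frac{w_{k,j}}{20(1+(v^j)^2)}$$

is deterministic and non-decreasing. It increases strictly from $k=t_\ell-1$ to $k=t_\ell$, because some weight does. Hence iteration $k$ lies in the finite block $\ell$ exactly when $v^{t_{\ell-1}}\le v^k<v^{t_\ell}$. We let the oracle use (19) whenever $v$ lies in this interval, with $I=\lceil2m_\ell\xi\rceil$ and $\xi$ uniform on $(0,1]$. With one worker, $\Delta^{\inf}=0$, so the problem belongs to $\mathcal P(s)$.

Fix a sample path and a finite block $\ell$. At least $m_\ell$ of the $2m_\ell$ indices are never drawn during this block. Let $i$ be one of them.

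- Before the block, $y_{\ell,i}$ and the corresponding entry of $g^j$ are zero, by induction on $j$.
- During the block, this entry of $g^j$ is at most $a_\ell-s/(2m_\ell)=-3a_\ell$.
- At time $t_\ell$, the weights of the block sum to at least $1$, so $y_{\ell,i}\ge3a_\ell$.
- While $y_{\ell,i}\ge3a_\ell$, later stochastic gradients vanish in this coordinate. The weights of the block never decrease. By induction, $y^k_{\ell,i}\ge3a_\ell$ for all $k\ge t_\ell$.

From time $t_\ell$ onward, block $\ell$ therefore contributes at least $m_\ell a_\ell^2=s^2/(64m_\ell)$ to $A$. Thus

$$A(y^k)\ge1+s^2Q_{t_{\ell(k)}}/64,$$

which implies (17). Lemma 2 gives the claim.

If only one $\alpha_K$ is non-zero, we keep the coordinates and the noise only for blocks with $t_\ell<K$. The problem is then finite-dimensional, and (17) still holds for $k<K$.

### 5) Proof of part (b)

Let $\eta_j$ be the step sizes of SGD, so that $w_{k,j}=\eta_j$. Define an even function $h$ by $h(0)=0$,

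$$h(t)=\tfrac1{16}+\tfrac{15}{16}\theta(t-2)\quad(1\le t\le4),\qquad h(4t)=16h(t).$$

It is non-negative and $1$-smooth. On each plateau $|t|\in[4^j,2\cdot4^j]$ with $j\in\mathbb Z$, we have $h'(t)=0$ and $h(t)\ge t^2/64$. For every $t\ne0$, either $t$ or $2t$ lies on a plateau.

Take $K^2$ pairs of coordinates $(y_i,y_i')$, and define $f$ by (16) with $\alpha_K=1$ and

$$A=1+\sum_{i=1}^{K^2}\bigl[h(y_i)+\tfrac14h(2y_i')\bigr].$$

There are $2K^2$ workers, with objectives

$$f_{i,\pm}=f\pm\frac{s^2}5\Bigl[\sin\frac{y_i}{2s}+\sin\frac{y_i'}{2s}\Bigr].$$

Their average is $f$. Each is $1$-smooth, because the added term is $\frac1{20}$-smooth. Moreover, $\Delta^{\inf}\le2s^2/5$. With exact local gradients, the problem belongs to $\mathcal P(s)$.

With probability at least $1/2$, the first $K$ sampled indices $i$ are distinct. Assume this event, and consider the pair sampled at iteration $j<K$. It equals $(0,0)$ until then, and step $j$ gives both coordinates the absolute value $\eta_js/10$. If $\eta_j>0$, one of the two corresponding terms of $A$ is now on a plateau, with value at least $\eta_j^2s^2/6400$. That coordinate does not move again before time $K$. Hence

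$$A(y^k)\ge1+\frac{s^2}{6400}\sum_{j<k}\eta_j^2,\qquad k<K .$$

On each completed block $\ell$ we have $\sum\eta_j\ge1$, and so $\sum\eta_j^2\ge1/m_\ell$. This proves (17), and Lemma 2 completes the proof. ∎

## Appendix G. Proof of Proposition 3

Suppose that the series converges, and take $\gamma_k=c/((k+1)\rho_{2k+2})$. Then

$$Q_\infty\le4c^2\sum_K(K\rho_K)^{-2}<\infty,\qquad S_K\ge\sum_{K/2\le j\le K}\frac c{j\rho_{2j}}\ge\frac c{2\rho_K}.$$

By Proposition 1 and Theorem 1, the random variable $X=\sum_k\gamma_k\|\nabla f(x^k)\|^2$ satisfies

$$\mathbf EX\le e^{Q_\infty}(1+s^2Q_\infty).$$

Statement 2 follows from $\min_{k<K}W_k\le\mathbf EX/S_K$. Statement 3 follows from $\min_{k<K}\|\nabla f(x^k)\|^2\le X/S_K$, since $X$ is almost surely finite.

Suppose that the series diverges. Fix a monotone method and take $\beta_K$ from Proposition 2. By (3),

$$\sum_K(K\beta_K)^{-2}\le\sum_KK^{-2}+6<\infty .$$

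The ratio $\beta_K/\rho_K$ is therefore unbounded. Since $\mathcal E_K(\mathsf M,s)\ge c_0\beta_K$, statement 2 fails.

Choose $K_1<K_2<\cdots$ with $\beta_{K_j}\ge4^j\rho_{K_j}$. Set $\alpha_{K_j}=2^{-j}$, and set all other $\alpha_K$ to zero. Proposition 2(a) gives one problem on which every sample path satisfies

$$\min_{k<K_j}\|\nabla f(x^k)\|^2\ge c_02^j\rho_{K_j}\quad\text{for all }j .$$

This proves the last assertion and shows that statement 3 fails. ∎

## Appendix H. Proof of Proposition 4

The function $x/(1+\ln x)$ is non-decreasing for $x\ge1$. Hence

$$U:=\min\{N,r\}(1+\ln\max\{N,r\})=\min\{r(1+\ln N),\ N(1+\ln r)\}.$$

The upper bound follows from Theorem 3(c) and Proposition 1.

For the lower bounds, let $\gamma$ be the schedule associated with $\mathsf M$ in Proposition 2. Suppose first that $B_K(s)>1$ for some pair in the range. Then $\mathcal E_K(\mathsf M,s)\ge c_0$, and

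$$P(\mathsf M)^2\ge c_0^2K_0/r^2\ge c_0^2\,r(1+\ln N)\ge c_0^2\max\{U,r\}.$$

This implies both lower bounds. Otherwise $P(\mathsf M)\ge c_0\,p(\gamma)$, and Theorem 3(a) applies. For SGD with non-increasing steps, $\gamma$ is non-increasing, so Theorem 3(b) applies as well. ∎

**Selecting an output after warm-up.** At the end of each of the $J$ stages, draw a candidate $\hat x_j$ from all earlier iterates, with probabilities proportional to $\gamma_k$. By Theorem 1 and the computation leading to (12),

$$\min_j\mathbf E\|\nabla f(\hat x_j)\|^2\le10e\,s\sqrt{J/K_0}.$$

Estimate the gradient at each candidate by averaging $m$ fresh stochastic gradients. Return the candidate $\hat x$ whose estimate has the smallest norm.

Theorem 1 gives $V_k\le e(1+s^2/2)$. By (13), each estimation error $\delta_j$ therefore satisfies $\mathbf E\|\delta_j\|^2\le10s^2/m$. For every $j$,

$$\|\nabla f(\hat x)\|\le\|\nabla f(\hat x_j)\|+2\max_i\|\delta_i\| .$$

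It follows that

$$\mathbf E\|\nabla f(\hat x)\|^2\le20e\,s\sqrt{\frac J{K_0}}+\frac{160J^2s^2}{K_0}.$$

Since $K_0\ge r^3$ and $J^2/\sqrt r$ is bounded, the last term is $\mathcal O(s/\sqrt{K_0})$. The selected point thus satisfies the warm-up bound up to a universal constant, and the procedure does not use $s$.
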